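\documentclass{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\overline{\tau}}

\begin{document}

\title{Multiple-Population Discrete-Time Mean Field Games with Total Payoff: A Sharp Lifetime Threshold and the Exact Error of Approximate Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the transience assumption can be relaxed in total-payoff mean-field games with bounded continuous rewards, weakly continuous transitions and compact action sets. Suppose that, along every flow the players can generate, the expected remaining lifetime at date $t$ is at most $g(t)$. If $\sum_t1/g(t)=\infty$, a Markov mean-field equilibrium exists. For every nondecreasing $g>1$ with $\sum_t1/g(t)<\infty$, there is a single-population game with finitely many states and actions which obeys the bound and has no $\eps$-equilibrium for small $\eps$.

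We also find the exact worst-case error in terms of the limiting tail of the expected absolute rewards. If tail and regret are measured at birth, and strategies may depend on the date of birth, the error is $3/4$ of the tail, or $1/2$ for rewards of one sign. If they are measured at all dates and states, and the state spaces are countable and discrete, the error equals the tail.
\end{abstract}

\section{Introduction}

Mean-field games replace a large group of interacting agents by a continuum. In discrete time they go back to Jovanovic and Rosenthal \cite{JR}. For discounted payoffs, Saldi, Ba\c{s}ar and Raginsky \cite{SBR} proved the existence of Markov equilibria on Polish state spaces. The total payoff suits a different situation, in which each player collects undiscounted rewards until he dies and his place then passes to a newborn. This criterion was studied for finite models by Wi\k{e}cek and Altman \cite{WA}. To our knowledge the most general existence theorems for it are those of Wi\k{e}cek \cite{W}, who allows several populations and general state spaces.

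These theorems rest on transience. For Markov equilibria, assumption (A4'') of \cite{W} asks that the tail of the expected lifetime vanish uniformly over states, strategies and flows. In particular, the life expectancy of the players is bounded by a constant. The related notion of uniform absorption is used for Markov decision processes by Feinberg and Piunovskiy \cite{FP}, and for games with finitely many players by Dufour and Prieto-Rumeau \cite{DP2}. Under continuity-compactness conditions it is equivalent to compactness of the set of occupation measures \cite{DP1}. This explains why the usual proofs need it. It does not tell us how long the players may live before equilibria disappear, or how much is lost when they do.

In this article we answer both questions for bounded continuous rewards and weakly continuous transitions. Let $g(t)$ bound the life expectancy at date $t$ along the flows that the players can generate. A Markov equilibrium exists if $\sum_t1/g(t)=\infty$ (Theorem \ref{thm:exact}). Among nondecreasing bounds $g>1$ this condition is also necessary for a general existence theorem, even for one about approximate equilibria of finite games (Theorem \ref{thm:lower}). Thus life expectancy may grow like $t\log t$, but not like $t(\log t)^{2}$.

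For the second question we keep the tail which (A4'') requires to vanish, weight it by the absolute rewards, and let it have a positive limit. We call the limit $\delta$ when it is computed at birth, and $\delta^*$ when it is computed uniformly over dates and states. The infimum of the errors that can be guaranteed is as follows.
\begin{center}
\begin{tabular}{lccc}
regret measured & any rewards & one sign & Theorems\\ \hline
at birth & $3\delta/4$ & $\delta/2$ & \ref{thm:birth}, \ref{thm:lower}\\
at every date and state & $\delta^*$ & $\delta^*$ & \ref{thm:state}, \ref{thm:lower2}
\end{tabular}
\end{center}
In the first row strategies may depend on the date of birth. In the second row the upper bound is proved for countable discrete state spaces. All lower bounds hold for finite single-population games satisfying the assumptions (A1)--(A4) under which \cite{W} obtains stationary equilibria.

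The constants $3/4$ and $1/2$ come from a minimax regret problem, in the sense of Savage \cite{Sa}, with an unknown horizon. A player can hedge against all horizons at once, and this gives the upper bounds. Conversely, the mean field can select the worst horizon after the players have moved. Three of our tools are borrowed. The fixed point argument on state-action flows follows \cite{JR,SBR,W}. The computation in Lemma \ref{lem:tail} is the one behind the dividend-yield test for asset price bubbles, see \cite{Mo} and \cite[Lemma 2.1]{HT}. A rare event followed by a proportionally long life is the usual way to separate absorption from uniform absorption, see \cite{FP}.

Section 2 describes the model and Section 3 contains the fixed point argument. Exact equilibria are treated in Section 4 and approximate ones in Section 5. Section 6 gives the matching examples, and Section 7 lists what remains open.

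\section{The model}

We use the total-payoff model of \cite{W} with bounded rewards. Spaces of measures carry the weak topology, and products carry the product topology. The following assumptions are in force for all total-payoff games below.
\begin{itemize}
\item The dates are $t=0,1,\ldots$, and there are $N$ populations. The private states of population $i$ form a Polish space $S^i$. It contains an isolated point $s^*$, the state of a dead player. The initial distribution is $\mu_0^i\in\Delta(S^i)$.
\item Actions belong to a compact metric space $A$. The correspondence $s\mapsto A^i(s)$ is continuous with nonempty compact values, and $A^i(s^*)=\{a^*\}$. Its graph is $D^i$, and we write $*=(s^*,a^*)$.
\item The reward $r^i(s,a,\bt)$, where $\bt\in\prod_j\Delta(D^j)$, is jointly continuous, with $|r^i|\le R$ and $r^i(*,\bt)=0$.
\item The transition law $Q^i(\cdot\mid s,a,\bt)\in\Delta(S^i)$ is jointly weakly continuous. Births are described by $Q^i(\cdot\mid *,\bt)$. We denote by $Q^i_*$ the same kernel with $s^*$ made absorbing.
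\end{itemize}
A game is {\em finite} if all $S^i$ and $A$ are finite.

A {\em flow} is a sequence $\tau=(\bt_t)_{t\ge0}$ in $\prod_j\Delta(D^j)$. A {\em Markov strategy} $\sigma=(\sigma_t)$ of population $i$ is a sequence of stochastic kernels with $\sigma_t(A^i(s)\mid s)=1$. The subscript $S$ denotes the marginal on states. A {\em Markov profile} $(\pi^1,\ldots,\pi^N)$ generates the flow given by
\begin{equation}\label{eq:flow}
(\tau^i_0)_S=\mu^i_0,\qquad(\tau^i_{t+1})_S=\int Q^i(\cdot\mid s,a,\bt_t)\,\tau^i_t(ds\times da)
\end{equation}
and $\tau^i_t=(\tau^i_t)_S\otimes\pi^i_t$. Such flows are called {\em attainable}, and their set is $\mathcal A$. By disintegration, every flow satisfying (\ref{eq:flow}) is attainable.

Consider a player of population $i$ who is in state $s$ at date $t$, uses $\sigma$, and moves according to $Q^i_*(\cdot\mid\cdot,\cdot,\bt_k)$ at each date $k\ge t$. We write $\E^{\sigma,\tau}_{t,s}$ for the corresponding expectation, $\mathcal T$ for the first date at which he is in $s^*$, and $r_k=r^i(s_k,a_k,\bt_k)$. Put
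$$J^i_{t,T}(s,\sigma,\tau)=\E^{\sigma,\tau}_{t,s}\sum_{k=t}^{T-1}r_k,\qquad J^i_t(s,\sigma,\tau)=\E^{\sigma,\tau}_{t,s}\sum_{k=t}^{\infty}r_k.$$
The total payoff $J^i_t$ will be used only where the series is absolutely integrable.

\begin{definition}
A Markov profile $\pi$ generating the flow $\tau$ is a {\em Markov $\eps$-equilibrium} if $J^i_t(s,\sigma,\tau)\le J^i_t(s,\pi^i,\tau)+\eps$ for all $i,t,s,\sigma$.
\end{definition}
For $\eps=0$ this is the Markov mean-field equilibrium of \cite[Definition 2]{W}.

The second solution concept is the average regret (exploitability) of each generation. The initial players form generation $0$, and those who replace the players dead at date $c-1$ form generation $c$. A {\em labelled flow} $\eta$ consists of nonnegative measures $\eta^{i,c}_t$ on $D^i$, $0\le c\le t$, whose sums $\tau^i_t(\eta)=\sum_c\eta^{i,c}_t$ are probability measures. It is {\em driven by} a flow $\tau$ if $(\eta^{i,0}_0)_S=\mu^i_0$ and
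\begin{equation}\label{eq:driven}
\begin{aligned}
(\eta^{i,c}_{t+1})_S&=\int_{D^i\setminus\{*\}}Q^i(\cdot\mid s,a,\bt_t)\,\eta^{i,c}_t(ds\times da),\qquad c\le t,\\
(\eta^{i,t+1}_{t+1})_S&=\sum_{c\le t}\eta^{i,c}_t(\{*\})\,Q^i(\cdot\mid *,\bt_t).
\end{aligned}
\end{equation}
It is {\em consistent} if it is driven by $\tau(\eta)$. In that case $\tau(\eta)$ satisfies (\ref{eq:flow}), so it is attainable.

A {\em generation profile} assigns a Markov strategy $\pi^{i,c}$ to every population and generation. Its {\em response} to $\tau$ is the labelled flow driven by $\tau$ with $\eta^{i,c}_t=(\eta^{i,c}_t)_S\otimes\pi^{i,c}_t$. Taking $\bt_t=\bt_t(\eta)$ at each step gives the consistent labelled flow {\em generated} by the profile. By disintegration, every consistent labelled flow arises in this way.

The {\em birth measure} of a generation is $\lambda^{i,c}=(\eta^{i,c}_c)_S$, and its {\em size} is $\Lambda^{i,c}=\lambda^{i,c}(S^i\setminus\{s^*\})$. For consistent $\eta$ both are determined by $\tau(\eta)$. If $\eta$ is the response of a profile to $\tau$, then induction on the date gives
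\begin{equation}\label{eq:occ}
\sum_{t=c}^{T-1}\int r^i(\cdot,\bt_t)\,d\eta^{i,c}_t=\int J^i_{c,T}(s,\pi^{i,c},\tau)\,\lambda^{i,c}(ds).
\end{equation}

\begin{definition}
A generation profile generating the flow $\tau$ is an {\em $\eps$-equilibrium at birth} if for all $i,c,\sigma$
$$\int\big[J^i_c(s,\sigma,\tau)-J^i_c(s,\pi^{i,c},\tau)\big]\lambda^{i,c}(ds)\le\eps\Lambda^{i,c}.$$
\end{definition}
Every Markov $\eps$-equilibrium is an $\eps$-equilibrium at birth. If $s^*$ is absorbing, only generation $0$ matters, and generation profiles reduce to Markov profiles.

\section{Preliminaries}

We use three standard facts (see \cite[Chapters 7 and 8]{BS}). First, if $u(x,y)$ is bounded and continuous on a product of Polish spaces, then $\int u(x,y)\nu(dx)$ is continuous in $(\nu,y)$. Second, the maximum over $A^i(s)$ of a bounded continuous function is continuous and is attained by a measurable selector. By backward induction,
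$$V^i_{t,T}(s,\tau)=\max_\sigma J^i_{t,T}(s,\sigma,\tau)$$
is therefore bounded and continuous in $(s,\tau)$, and for fixed $\tau$ one strategy attains the maximum for all $s$. Third, fix a flow and an initial law. Then any mixture of Markov strategies gives the same laws of the pairs $(s_k,a_k)$ as a single Markov strategy, obtained by disintegrating these laws \cite{DS}.

We also use Glicksberg's theorem \cite{Gl}: a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space into itself, has a fixed point.

\begin{lemma}\label{lem:fix}
The set of consistent labelled flows is compact, and so is $\mathcal A$. Let $\mathcal H$ be a family of continuous functions $h(\eta,\tau)$, each affine in $\eta$. Suppose that for every flow $\tau$ some generation profile has a response $\eta$ with $h(\eta,\tau)\le0$ for all $h\in\mathcal H$. Then there is a consistent $\eta$ with $h(\eta,\tau(\eta))\le0$ for all $h\in\mathcal H$.
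\end{lemma}

{\em Proof}: Regard $(\eta^{i,c}_t)_{c\le t}$ as a probability measure on $D^i\times\{0,\ldots,t\}$. We define compact convex sets $\mathcal K^i_t$ of such measures. Let $\mathcal K^i_0$ consist of those with state marginal $\mu^i_0$. It is closed and convex, and it is tight because $A$ is compact and $D^i$ is closed.

Since $s^*$ is isolated, the right-hand sides of (\ref{eq:driven}) depend continuously on $(\eta_t,\bt_t)$. Let $\eta_t$ and $\eta_t'$ range over $\prod_j\mathcal K^j_t$ and put $\bt_t=\bt_t(\eta')$. The right-hand sides then form a compact set of measures on $S^i\times\{0,\ldots,t+1\}$, which is tight by Prohorov's theorem. The measures on $D^i\times\{0,\ldots,t+1\}$ having these marginals form a tight set as well. Its closed convex hull $\mathcal K^i_{t+1}$ is tight, hence compact.

Put $\mathcal K=\prod_{i,t}\mathcal K^i_t$. By induction on $t$, it contains every consistent labelled flow, and every labelled flow driven by $\tau(\eta')$ with $\eta'\in\mathcal K$. The equations (\ref{eq:driven}) pass to limits, so the consistent labelled flows form a compact set. Its continuous image is $\mathcal A$.

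Finally, map $\eta'\in\mathcal K$ to the set of all $\eta$ driven by $\tau(\eta')$ such that $h(\eta,\tau(\eta'))\le0$ for all $h\in\mathcal H$. This correspondence has nonempty convex values in $\mathcal K$ and a closed graph. Any fixed point has the required properties. $\Box$

Call a bounded continuous $\Gamma\ge0$ on $D^i$ a {\em gap function} if $\min_{a\in A^i(s)}\Gamma(s,a)=0$ for every $s$.

\begin{lemma}\label{lem:greedy}
\begin{enumerate}[(a)]
\item Let $\tau\in\mathcal A$, and let $\Gamma^i_t$ be gap functions with $\int\Gamma^i_t\,d\tau^i_t=0$. Then $\tau$ is generated by a Markov profile which, at every date and in every state, uses only zeros of $\Gamma^i_t$.
\item Let $\Gamma^i_t(s,a,\tau)$, $t<n$, be bounded and jointly continuous, and let them be gap functions for each flow $\tau$. Then some $\tau\in\mathcal A$ satisfies $\int\Gamma^i_t(\cdot,\tau)\,d\tau^i_t=0$ for all $i$ and $t<n$.
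\end{enumerate}
\end{lemma}

{\em Proof}: (a) Disintegrate $\tau^i_t$. The states in which the resulting kernel charges $\{\Gamma^i_t>0\}$ form a Borel $(\tau^i_t)_S$-null set. On this set replace the kernel by a measurable selector of zeros. The flow does not change.

(b) Apply Lemma \ref{lem:fix} to the functions $\int\Gamma^i_t(\cdot,\tau)\,d\tau^i_t(\eta)$. Its hypothesis holds because all generations may use selectors of zeros. $\Box$

\section{The existence of Markov mean field equilibria}

\subsection{Assumptions}

For a function $g:\{0,1,\ldots\}\to[1,\infty)$ we consider the following bound on life expectancy.
\begin{enumerate}[{\bf (L$_g$)}]
\item For all $\tau\in\mathcal A$ and all $i,t,s,\sigma$, we have $\E^{\sigma,\tau}_{t,s}[\mathcal T-t]\le g(t)$.
\end{enumerate}

\begin{remark}
In the bounded case, that is, with weight $w\equiv1$ and constants $\alpha=\gamma=1$, assumption (A4'') of \cite{W} implies (L$_g$) with a constant $g$. This is the reading with which we compare our results. (As printed in the arXiv version of April 2023, (A1'') forces $\alpha<1$, which conflicts with (A2'')(b) and $w\ge1$.) Assumption (L$_g$) concerns only attainable flows. The set of all flows is invariant under shifts of time, so a bound over that set could always be taken constant.
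\end{remark}

\subsection{Main results}

\begin{theorem}\label{thm:exact}
Suppose that (L$_g$) holds and $\sum_t1/g(t)=\infty$. Then the game has a Markov mean-field equilibrium.
\end{theorem}

The divergence of the series enters through the following estimate.

\begin{lemma}\label{lem:tail}
Assume (L$_g$). Fix $\tau\in\mathcal A$ and $i,t,s,\sigma$, and let $p_k$ be the probability that $\mathcal T>k$. Then for $T\ge t$
$$\sum_{k\ge T}p_k\le e_{t,T}:=g(t)\prod_{k=t}^{T-1}\Big(1-\frac1{g(k)}\Big).$$
\end{lemma}

{\em Proof}: Put $H_k=\sum_{l\ge k}p_l$. The Markov property at date $k$ gives $H_k\le g(k)p_k$. Hence $H_t\le g(t)$ and $H_{k+1}=H_k-p_k\le(1-1/g(k))H_k$. $\Box$

{\em Proof of Theorem \ref{thm:exact}}: We have $e_{t,T}\to0$ as $T\to\infty$, and $|J^i_t-J^i_{t,T}|\le Re_{t,T}$ against attainable flows. Hence $V^i_{t,T}$ converges uniformly on $S^i\times\mathcal A$ to $V^i_t=\sup_\sigma J^i_t$, and $|V^i_t|\le Rg(t)$. For $t<n$ define
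$$\Gamma^i_{t,n}(s,a,\tau)=V^i_{t,n}(s,\tau)-r^i(s,a,\bt_t)-\int V^i_{t+1,n}(s',\tau)\,Q^i_*(ds'\mid s,a,\bt_t).$$
By the finite-horizon Bellman equation these are gap functions. As $n\to\infty$ they converge uniformly on $D^i\times\mathcal A$. The limit $\Gamma^i_t$ is bounded and continuous, is a gap function for each $\tau\in\mathcal A$, and is given by the same formula with $V^i_t$ and $V^i_{t+1}$.

Lemma \ref{lem:greedy}(b) gives $\tau^n\in\mathcal A$ with $\int\Gamma^i_{t,n}(\cdot,\tau^n)\,d\tau^{n,i}_t=0$ for $t<n$. Along a subsequence $\tau^n\to\tau\in\mathcal A$. Uniform convergence and continuity yield $\int\Gamma^i_t(\cdot,\tau)\,d\tau^i_t=0$ for all $i,t$. Let $\pi$ be the profile from Lemma \ref{lem:greedy}(a). Since it uses only zeros of the gap functions,
$$V^i_t(s,\tau)=J^i_{t,T}(s,\pi^i,\tau)+\E^{\pi^i,\tau}_{t,s}V^i_T(s_T,\tau)$$
for all $s$ and $T\ge t$. The last term is at most $Rg(T)p_T$ in absolute value. Since $\sum p_T<\infty$ and $\sum1/g(T)=\infty$, we have $\liminf g(T)p_T=0$. Letting $T\to\infty$ along a suitable subsequence gives $V^i_t(s,\tau)=J^i_t(s,\pi^i,\tau)$. $\Box$

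\section{The existence of approximate equilibria}

\subsection{Assumptions}

In this section the players need not die at all. We assume only that one of the two quantities below is finite. For $T\ge c$ let
$$\delta^{i,c}_T=\sup_{\tau,\sigma}\frac1{\Lambda^{i,c}}\int\E^{\sigma,\tau}_{c,s}\sum_{k\ge T}|r_k|\;\lambda^{i,c}(ds).$$
Here $\tau$ runs over the attainable flows with $\Lambda^{i,c}>0$, and $\sup\emptyset=0$. Let also
$$\delta^*_T=\sup_{\tau\in\mathcal A}\ \sup_{i,t,s,\sigma}\E^{\sigma,\tau}_{t,s}\sum_{k\ge t+T}|r_k|.$$
Both are nonincreasing in $T$, and we put
$$\delta=\sup_{i,c}\lim_{T\to\infty}\delta^{i,c}_T,\qquad\delta^*=\lim_{T\to\infty}\delta^*_T.$$
Then $\delta\le\delta^*$, and the bounded case of (A4'') gives $\delta^*=0$.

\subsection{Main results}

\begin{theorem}\label{thm:birth}
Suppose that $\delta<\infty$. Then the game has an $\eps$-equilibrium at birth for every $\eps>3\delta/4$. If each $r^i$ is either nonnegative or nonpositive, it has one for every $\eps>\delta/2$.
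\end{theorem}

We first solve the hedging problem of a single player. In the next lemma, column $j$ stands for a horizon and row $a$ for a strategy.

\begin{lemma}\label{lem:matrix}
Let $(f^a_j)_{a,j=1}^m$ be a real matrix with $\sum_{j=2}^m|f^a_j-f^a_{j-1}|\le d$ for every $a$. Then there is a probability vector $\xi$ such that
$$f^j_j-\sum_a\xi_af^a_j\le\kappa d\quad\mbox{for all }j,$$
with $\kappa=3/4$. If all rows are nondecreasing, or all are nonincreasing, one can take $\kappa=1/2$.
\end{lemma}

{\em Proof}: By the minimax theorem for matrix games it suffices to find, for each probability vector $q$, a row $a$ with $\sum_jq_j(f^j_j-f^a_j)\le\kappa d$. Choose $a$ at random with law $q$. The mean of the left-hand side is
\begin{equation}\label{eq:avg}
\sum_aq_a\sum_jq_j(f^a_a-f^a_j).
\end{equation}
Put $F_a=q_1+\cdots+q_a$ and $F_0=0$. Let $d'$ and $d''$ be the variations of row $a$ to the left and to the right of column $a$, so that $d'+d''\le d$. The inner sum in (\ref{eq:avg}) is at most $d'F_{a-1}+d''(1-F_a)$. This is at most $d\max\{z,1-z\}$ for every $z\in[F_{a-1},F_a]$, an interval of length $q_a$. Hence (\ref{eq:avg}) is at most $d\int_0^1\max\{z,1-z\}\,dz=3d/4$.

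If the rows are nondecreasing, the terms with $j>a$ are nonpositive, and the bound becomes $d\int_0^1z\,dz=d/2$. The nonincreasing case is symmetric. $\Box$

{\em Proof of Theorem \ref{thm:birth}}: Let $\kappa$ be $3/4$ or $1/2$, as appropriate, and let $\eps>\kappa\delta$. For each $(i,c)$ choose $b=b^{i,c}\ge c$ with $\kappa\delta^{i,c}_b\le\eps$. Define
$$G^{i,c}_T(\eta,\tau)=\int V^i_{c,T}(s,\tau)\,\eta^{i,c}_c(ds\times da)-\sum_{t=c}^{T-1}\int r^i(\cdot,\bt_t)\,d\eta^{i,c}_t$$
and, for $n\ge b$,
$$W^{i,c}_n(s,\tau)=\max_\sigma\E^{\sigma,\tau}_{c,s}\sum_{k=b}^{n-1}|r_k|.$$
Like $V$, the function $W$ is the value of a finite-horizon problem. It is bounded and continuous, and one strategy attains it for all $s$. Fix $n$. We apply Lemma \ref{lem:fix} to the functions
\begin{equation}\label{eq:h}
G^{i,c}_T(\eta,\tau)-\kappa\int W^{i,c}_n(s,\tau)\,\eta^{i,c}_c(ds\times da),\qquad b^{i,c}\le T\le n.
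\end{equation}
They are continuous, and affine in $\eta$.

To check the hypothesis, fix a flow $\tau$ and a pair $(i,c)$ with $b\le n$. Put $\lambda=\mu^i_0$ if $c=0$, and $\lambda=Q^i(\cdot\mid *,\bt_{c-1})$ otherwise. For $b\le l\le n$ let $\sigma^l$ attain $V^i_{c,l}(\cdot,\tau)$, and set
$$f^l_T=\int J^i_{c,T}(s,\sigma^l,\tau)\,\lambda(ds),\qquad b\le l,T\le n.$$
Then $f^T_T=\int V^i_{c,T}\,d\lambda$, and every row has variation at most $\int W^{i,c}_n\,d\lambda$. If $r^i$ has one sign, the rows are monotone in the same direction. Lemma \ref{lem:matrix} gives a mixture of the $\sigma^l$, and hence a Markov strategy $\pi^{i,c}$, with
$$\int\big[V^i_{c,T}(s,\tau)-J^i_{c,T}(s,\pi^{i,c},\tau)\big]\lambda(ds)\le\kappa\int W^{i,c}_n(s,\tau)\,\lambda(ds)$$
for $b\le T\le n$. Give the other generations arbitrary strategies. In the response to $\tau$, the birth measure $\lambda^{i,c}$ is a nonnegative multiple of $\lambda$. By (\ref{eq:occ}), all the functions (\ref{eq:h}) are nonpositive there.

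We obtain a consistent $\eta^n$ at which (\ref{eq:h}) is nonpositive. Its flow is attainable, so $\int W^{i,c}_n\,d\lambda^{i,c}\le\delta^{i,c}_b\Lambda^{i,c}$. Therefore
$$G^{i,c}_T(\eta^n,\tau(\eta^n))\le\eps\Lambda^{i,c}(\eta^n),\qquad b^{i,c}\le T\le n.$$
Both sides are continuous in the labelled flow. A limit point $\eta$ of $(\eta^n)$ is consistent and satisfies this inequality for every $T\ge b^{i,c}$. Let $(\pi^{i,c})$ generate $\eta$, and put $\tau=\tau(\eta)$. By (\ref{eq:occ}), for every $\sigma$ and every such $T$,
$$\int\big[J^i_{c,T}(s,\sigma,\tau)-J^i_{c,T}(s,\pi^{i,c},\tau)\big]\lambda^{i,c}(ds)\le\eps\Lambda^{i,c}.$$
As $\delta^{i,c}_b<\infty$, we may let $T\to\infty$ by dominated convergence. $\Box$

For Markov $\eps$-equilibria, passing to the limit in finite-horizon equilibria gives the error $2\delta^*$. The next theorem halves it.

\begin{theorem}\label{thm:state}
Suppose that each $S^i$ is countable and discrete, and that $\delta^*<\infty$. Then the game has a Markov $\eps$-equilibrium for every $\eps>\delta^*$.
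\end{theorem}

{\em Proof}: Choose an integer $b\ge1$ and $p\in(0,1)$ with $\delta^*_b+Rb^2p\le\eps$. Consider an auxiliary problem with horizon $n$. At each date after the starting one, independently with probability $p$, the player is offered the chance to leave and give up all further rewards. Its value satisfies $U^i_{n,n}=0$ and
$$U^i_{t,n}(s,\tau)=\max_{a\in A^i(s)}\Big[r^i(s,a,\bt_t)+\int\big((1-p)U^i_{t+1,n}+p(U^i_{t+1,n})^+\big)(s',\tau)\,Q^i_*(ds'\mid s,a,\bt_t)\Big].$$
These functions are bounded and continuous. Apply Lemma \ref{lem:greedy} to the differences between the maximum and the expression in brackets. It gives a Markov profile $\pi^n$, generating a flow $\tau^n$, which uses only maximizers against $\tau^n$ in all states and at all dates $t<n$.

The set of Markov profiles is the countable product of the compact sets $\Delta(A^i(s))$. So $\pi^n\to\pi$ along a subsequence. On a countable discrete space, weak convergence of probability measures is convergence in total variation. Induction on the date then shows that $\tau^n$ converges to the flow $\tau$ generated by $\pi$. In the same way, each $J^i_{t,T}(s,\cdot,\cdot)$ is jointly continuous in the strategy and the flow.

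Fix $i,t,s$ and $t+b\le T\le n$. The value $U^i_{t,n}(s,\tau^n)$ is attained by following $\pi^{n,i}$ and accepting an offer at date $k$ exactly when $U^i_{k,n}(s_k,\tau^n)<0$. Compare this with following $\pi^{n,i}$ up to date $T$. The rewards before date $t+b$ differ only if an offer arrives before that date. This has probability at most $bp$ and changes the sum by at most $Rb$. The later rewards contribute at most $\delta^*_b$ to the expected difference. Hence
$$U^i_{t,n}(s,\tau^n)\le J^i_{t,T}(s,\pi^{n,i},\tau^n)+\eps.$$
On the other hand, the player may follow any $\sigma$ and accept the first offer made at or after date $T$. Hence
$$\sum_{k\ge T}p(1-p)^{k-T}J^i_{t,\min\{k,n\}}(s,\sigma,\tau^n)\le U^i_{t,n}(s,\tau^n).$$
The payoff in the $k$-th term is bounded by $Rk$. Dominated convergence along the subsequence gives
$$\sum_{k\ge T}p(1-p)^{k-T}J^i_{t,k}(s,\sigma,\tau)\le J^i_{t,T}(s,\pi^i,\tau)+\eps.$$
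Since $\delta^*<\infty$, the finite-horizon payoffs converge to the total ones. It remains to let $T\to\infty$. $\Box$

\section{Games without approximate equilibria}

\subsection{Assumptions}

The examples in the two theorems below are finite and have one population, so we drop the index $i$. For finite games, assumptions (A1)--(A3) of \cite{W} hold with $w\equiv1$ under the conditions of Section 2. Assumption (A4) of that paper takes the following form.
\begin{enumerate}[{\bf (A4)}]
\item For every constant flow $\tau=(\bt,\bt,\ldots)$,
$$\lim_{T\to\infty}\sup_{s,\sigma}\E^{\sigma,\tau}_{0,s}(\mathcal T-T)^+=0.$$
\end{enumerate}
All our total-payoff examples satisfy it.

\subsection{Main results}

\begin{theorem}\label{thm:lower}
Let $g:\{0,1,\ldots\}\to(1,\infty)$ be nondecreasing with $\sum_t1/g(t)<\infty$. For every $\eps<3/4$ there is a finite single-population game which satisfies (A4), (L$_g$) and $\delta\le1$, and has no $\eps$-equilibrium at birth. In particular it has no Markov $\eps$-equilibrium. If $\eps<1/2$, the rewards can be chosen nonnegative, and they can also be chosen nonpositive.
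\end{theorem}

\begin{theorem}\label{thm:lower2}
For every $\eps<1$ there is a finite single-population game with nonnegative rewards which satisfies (A4) and has no Markov $\eps$-equilibrium. Its total payoffs lie in $[0,1]$ for all dates, states, strategies and flows, so that $\delta^*\le1$.
\end{theorem}

By rescaling the rewards, these theorems show that none of the constants in Theorems \ref{thm:birth} and \ref{thm:state} can be lowered. Theorem \ref{thm:lower} also shows that the condition in Theorem \ref{thm:exact} is sharp. In the game of Theorem \ref{thm:lower2} every profile is a Markov $1$-equilibrium, so only the trivial guarantee survives.

We prepare the proofs with two lemmas. The first lets a finite time-homogeneous game keep a clock and a record of past play.

A {\em prototype} has a finite set $X$ of living states, an initial state $o\in X$, and finite action sets. Let $D$ be its set of state-action pairs. At date $t$ it has rewards $r_t(s,a,x)$ and transition probabilities $q_t(s'\mid s,a,x)$, whose sum over $s'\in X$ is at most one. The missing mass is the probability of death. We require these data to be continuous in $x\in[0,1]^D$ and to converge uniformly as $t\to\infty$.

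Suppose that everybody starts in $o$ at date $0$ and uses a Markov strategy $\pi$. Let $\nu_t(s,a)$ be the probability of being alive in $s$ at date $t$ and choosing $a$. The data at date $t$ are evaluated at the {\em record} $x_t$, defined coordinatewise by $x_0=0$ and $x_{t+1}=\min\{1,x_t+\nu_t\}$.

We associate a finite game with a prototype. Put $d=|D|+2$. The states are $s^*$, the pairs $(s,k)\in X\times\{0,1\}$, and $d$ {\em messenger} states $l=1,\ldots,d$. The initial distribution puts mass $1/3$ on $(o,0)$ and $2/3$ on $s^*$. For a state-action distribution $\bt$, write $\bt(l)$ and $\bt(s^*)$ for the masses of these states. Set $z_l=\min\{1,3d\,\bt(l)\}$, and name the coordinates of this vector $z=(\zeta,\theta,x)\in[0,1]\times[0,1]\times[0,1]^D$. Define $F(\bt)\in[0,1]^d$ by
$$F(\bt)=\Big(\frac1{2-\zeta},\ 1-\theta,\ \Big(\min\Big\{1,\ x(s,a)+3\sum_{k=0}^1\bt((s,k),a)\Big\}\Big)_{(s,a)\in D}\Big).$$
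Let $r(s,a,\zeta,x)$ and $q(s'\mid s,a,\zeta,x)$ equal $r_t$ and $q_t$ at $\zeta=t/(t+1)$. Interpolate linearly between these points, and use the limits at $\zeta=1$. The rules are as follows.
\begin{itemize}
\item In state $(s,k)$ the actions are those of $s$, and the reward is $r(s,a,\zeta,x)$. The next state is $(s',1-k)$ with probability $\chi_k\,q(s'\mid s,a,\zeta,x)$, where $\chi_0=1-\theta$ and $\chi_1=\theta$. Otherwise it is $s^*$.
\item A messenger has one action, earns nothing, and moves to $s^*$.
\item From $s^*$ the next state is $l$ with probability $F_l(\bt)/(3d\max\{\bt(s^*),1/3\})$, and $s^*$ otherwise.
\end{itemize}
The birth probabilities sum to at most one, and all the data are continuous. Generation $0$ is born in $(o,0)$, and all later generations consist of messengers.

\begin{lemma}\label{lem:proto}
This game satisfies (A4). Given any generation profile, let $\pi$ be the prototype strategy which generation $0$ follows in the states $(s,t\bmod2)$, and let $(x_t)$ be its record. Along the generated flow, at date $t$,
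$$z=\big(t/(t+1),\ t\bmod2,\ x_t\big).$$
Consequently a player in $(s,t\bmod2)$ at date $t$ faces the prototype with this record. A player in any other living state dies after one stage.
\end{lemma}

{\em Proof}: Against a constant flow, the probability of surviving two consecutive transitions is at most $\theta(1-\theta)\le1/4$. This gives (A4).

For the second claim we show by induction that, at date $t$, the pair $((s,t\bmod2),a)$ has mass $\nu_t(s,a)/3$, the states of the other parity are empty, and messenger state $l$ has mass $z_l/(3d)$ with $z$ as stated. This is true at $t=0$. If it is true at $t$, the living players have mass at most $2/3$, so $\bt_t(s^*)\ge1/3$. Thus the mass born into $l$ is exactly $F_l(\bt_t)/(3d)$, and $F(\bt_t)$ is the stated vector for date $t+1$. Also $\chi_{t\bmod2}=1$ and the other $\chi_k$ is zero, so generation $0$ moves as in the prototype. $\Box$

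The second lemma provides survival curves whose total mass jumps at $\psi=0$, although the survival rates are continuous and the life expectancy stays below $g$.

\begin{lemma}\label{lem:curves}
Let $g$ be as in Theorem \ref{thm:lower}, and let $\omega>0$. There are positive continuous functions $P_t$ on $[0,1]$, $t\ge1$, nonincreasing in $t$, an integer $b\ge1$, and constants $C>0$ and $\psi_0\in(0,1]$, such that:
\begin{enumerate}[(a)]
\item $P_{t+1}/P_t\to1$ uniformly on $[0,1]$;
\item $\sum_{k\ge t}P_k/P_t\le\min\{g(t),4g(t-1)\}$ for $t\ge1$;
\item the function $G=C\sum_{k\ge b}P_k/P_1$ takes values in $[0,1]$, with $G(0)\le\omega$ and $G\ge1-\omega$ on $(0,\psi_0]$.
\end{enumerate}
\end{lemma}

{\em Proof}: We first smooth $1/g$ by putting, for $t\ge0$,
$$u_t=\sum_{k\ge0}\Big(\frac1{g(k)}-\frac1{g(k+1)}\Big)\min\Big\{1,\frac{(k+1)^2}{(t+1)^2}\Big\}.$$
Then $1/g(t)\le u_t\le1/g(0)<1$. The sequence $u_t$ is nonincreasing and $(t+1)^2u_t$ is nondecreasing. Hence $u_{t+1}\ge u_t/4$ and $u_{t+1}/u_t\to1$. The minimum above has sum over $t$ at most $2(k+1)$, so $\sum u_t\le2\sum1/g(t)<\infty$.

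Let $H_t=\prod_{k<t}(1-u_k)$, $B=\lim H_t\in(0,1)$, and $y_t=u_tH_t=H_t-H_{t+1}$. The sequence $y_t$ is positive and decreasing, and $y_{t+1}/y_t\to1$. Define
$$P_t(\psi)=y_t+B\psi(1-\psi)^t.$$
We have
$$0\le1-\frac{P_{t+1}(\psi)}{P_t(\psi)}\le1-\frac{y_{t+1}}{y_t}+\min\Big\{\psi,\frac{(1-\psi)^t}{y_t}\Big\}.$$
Since $y_{t+1}/y_t\to1$, we get $(1-\psi')^t/y_t\to0$ for each fixed $\psi'>0$. Treating $\psi\le\psi'$ and $\psi>\psi'$ separately proves (a). Next,
\begin{equation}\label{eq:sum}
\sum_{k\ge t}P_k(\psi)=H_t-B+B(1-\psi)^t\one\{\psi>0\}\le H_t=\frac{y_t}{u_t}\le\frac{P_t(\psi)}{u_t}.
\end{equation}
This proves (b), because $1/u_t\le g(t)$ and $1/u_t\le4/u_{t-1}\le4g(t-1)$.

Finally, choose $b$ with $1-B/H_b\le\omega$ and put $C=y_1/H_b$. By (\ref{eq:sum}) and $P_1\ge y_1$, we have $0\le G\le1$, $G(0)=1-B/H_b$, and $G(\psi)\to1$ as $\psi\downarrow0$. This proves (c). $\Box$

{\em Proof of Theorem \ref{thm:lower}}: Let $m$ be even and let $1\le a,j\le m$. For general rewards take $\kappa=3/4$ and
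$$f^a_j=\begin{cases}\one\{j\le a\}-a/m,&a\le m/2,\\ \one\{j\ge a\}-(m-a+1)/m,&a>m/2.\end{cases}$$
For nonnegative rewards take $\kappa=1/2$ and $f^a_j=a/m+\one\{j\ge a\}$. For nonpositive rewards take $\kappa=1/2$ and $f^a_j=-a/m-\one\{j>a\}$.

Every row has variation at most $1$. In each matrix all rows have the same mean, equal to $0$, $1+1/m$ and $-1$ respectively. The mean of the diagonal exceeds it by $\rho=\kappa-1/(2m)$. Choose $m$ and $\omega>0$ with $\rho-2\omega>\eps$, and take the objects of Lemma \ref{lem:curves}.

For $\xi\in[0,1]^m$ put
$$R_j(\xi)=f^j_j-\sum_a\xi_af^a_j,\qquad\psi_j(\xi)=\min\Big\{\psi_0,\ \min_{k<j}(\rho-R_k(\xi))^+\Big\}\quad(j\ge2).$$
If $\xi$ is a probability vector, the numbers $R_j(\xi)$ have mean $\rho$. So there is a first index $j(\xi)$ with $R_{j(\xi)}(\xi)\ge\rho$, and
\begin{equation}\label{eq:select}
\psi_j(\xi)>0\quad\Longleftrightarrow\quad j\le j(\xi).
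\end{equation}

We define a prototype with states $o$ and $(a,j)$, where $1\le a\le m$ and $2\le j\le m$. Write $\xi=(x(o,a))_a$ for the part of the record belonging to $o$, and put $p=(1-1/g(0))/4$.
\begin{itemize}
\item In $o$ the actions are $1,\ldots,m$. Action $a$ pays $f^a_1$ and leads to each of the states $(a,j)$ with probability $p/m$. Otherwise the player dies.
\item In $(a,j)$ there is one action. At date $t$ it pays $(Cm/p)(f^a_j-f^a_{j-1})\one\{t\ge b\}$. For $t\ge1$ the player stays there with probability $P_{t+1}(\psi_j(\xi))/P_t(\psi_j(\xi))$ and dies otherwise. At $t=0$ he dies.
\end{itemize}
The data are continuous, and they converge uniformly by Lemma \ref{lem:curves}(a). The rewards have the required sign. Consider the associated game, which satisfies (A4) by Lemma \ref{lem:proto}. Under any profile, from date $1$ on, $\xi$ is constant and equals the distribution of the actions chosen at date $0$.

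To verify (L$_g$), by Lemma \ref{lem:proto} it suffices to consider the states of the prototype. In $(a,j)$ the life expectancy is $1$ at date $0$, and at most $g(t)$ at date $t\ge1$ by Lemma \ref{lem:curves}(b). In $o$ at date $t$ it is at most
$$1+4p\,g(t)=1+g(t)-g(t)/g(0)\le g(t).$$

The total payoff of a player of generation $0$ who chooses $a$ is
$$f^a_1+\sum_{j=2}^m(f^a_j-f^a_{j-1})\,G(\psi_j(\xi)).$$
His expected absolute rewards from date $1$ on sum to at most $\sum_j|f^a_j-f^a_{j-1}|\le1$. Later generations earn nothing, so $\delta\le1$.

By (\ref{eq:select}) and Lemma \ref{lem:curves}(c), the displayed payoff differs from $f^a_{j(\xi)}$ by at most $\omega$. Deviating to the action $j(\xi)$ therefore gains at least
$$R_{j(\xi)}(\xi)-2\omega\ge\rho-2\omega>\eps$$
over the average payoff of generation $0$. The profile was arbitrary, so there is no $\eps$-equilibrium at birth. $\Box$

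{\em Proof of Theorem \ref{thm:lower2}}: Choose $h\in(0,1)$ with $(1-h)^2>\eps$, and then $n\ge1$ with $(1-h^2)^n<(1-\eps)/2$. Put $\vartheta=2^{-n-1}(1-\eps)$.

The states of the prototype are the binary words of length at most $n$, and $o$ is the empty word. Words of length $n$ are called {\em leaves} and are ordered lexicographically. In a shorter word $v$ there are two actions, both with reward zero. Action $1$ leads to $v1$. Action $0$ leads to $v0$ with probability $1-h$, and to death otherwise. Let $\ell(v)=v01\cdots1$ be the last leaf extending $v0$. For $|v|<n$ and a leaf $\ell$, define
$$\phi_v(x)=\big(x(v,0)-h\,[x(v,0)+x(v,1)]+\vartheta\big)^+,$$
$$\psi_\ell(x)=\min\big(\{1\}\cup\{\phi_v(x):\ell(v)<\ell\}\big).$$
In a leaf $\ell$ there is one action. It pays $\psi_\ell(x)$, after which the player dies with probability $\psi_\ell(x)$ and otherwise stays. In the associated game the reward at each stage is at most the probability of dying at that stage. Hence all total payoffs lie in $[0,1]$.

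Fix a Markov profile. From date $n$ on, $x(v,a)=\nu_{|v|}(v,a)$ for all $|v|<n$. A player who reaches the leaf $\ell$ at date $n$ thus earns $\one\{\psi_\ell>0\}$ in total. There are two cases.

Suppose first that $\phi_v=0$ for some $v$, and choose such a $v$ with $\ell(v)$ smallest. Then the leaves $\ell\le\ell(v)$ pay $1$ and all others pay $0$. In particular, the leaves extending $v1$ pay $0$. Since $\phi_v=0$, the word $v$ is reached with positive probability, and action $0$ is used there at date $|v|$ with probability less than $h$. The payoff from $v$ at that date is therefore at most $h(1-h)$. Playing $0$ once and then always $1$ gives $1-h$. The gain is at least $(1-h)^2>\eps$.

Suppose next that $\phi_v>0$ for all $v$. Then every leaf pays $1$. Let $M_t$ be the probability of being alive at date $t\le n$. For $t<n$,
$$M_{t+1}=M_t-h\sum_{|v|=t}x(v,0)\le(1-h^2)M_t+2^t\vartheta.$$
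The payoff from $o$ is $M_n\le(1-h^2)^n+2^n\vartheta<1-\eps$. Always playing $1$ gives payoff $1$, so the gain again exceeds $\eps$. $\Box$

\begin{remark}
The same jump shows that the condition $\alpha\beta\gamma<1$ in the discounted existence theorem of \cite{W} cannot be weakened to $\alpha\beta\gamma\le1$. Take the discrete state space $\{o\}\cup(\{1,2\}\times\{1,2,\ldots\})$, with everybody starting in $o$. Action $a\in\{1,2\}$ leads from $o$ to $(a,1)$, and $(a,t)$ leads to $(a,t+1)$. Let $x$ be the mass of $\{2\}\times\{1,2,\ldots\}$ and let $\psi=(x-1/2)^+$. Action $1$ pays $-1/2$ in $o$, state $(2,t)$ pays $-\beta^{-t}\psi(1-\psi)^{t-1}$, and all other rewards are zero.

With $w(o)=1$, $w(a,t)=\beta^{-t}$, $\alpha=1/\beta$ and $\gamma=1$, assumptions (A1'), (A2') and (A3) of \cite{W} hold, except that $\alpha\beta\gamma=1$. The discounted payoffs of the two actions are $-1/2$ and $-\one\{x>1/2\}$. The average regret is $(1-x)/2$ if $x\le1/2$ and $x/2$ otherwise, so it is never below $1/4$.
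\end{remark}

\section{Concluding remarks}

For bounded continuous rewards and weakly continuous transitions, a nondecreasing bound $g>1$ on life expectancy guarantees a Markov mean-field equilibrium exactly when $\sum_t1/g(t)$ diverges. There is no intermediate regime for regret at birth. As soon as the series converges, the worst-case error relative to $\delta$ is as large as in games with no bound on lifetimes.

Several questions remain open. We have not treated unbounded rewards under the total payoff, and Theorem \ref{thm:state} is proved only for countable discrete state spaces. We do not know whether the strict inequalities on $\eps$ in Theorems \ref{thm:birth} and \ref{thm:state} can be made weak. Finally, our examples are only shown to be continuous in the state-action distribution. It would be interesting to know whether the threshold and the constants stay the same when this dependence is affine.

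\end{document}
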